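# When convex indemnities replace Arrow's deductible in robust insurance design

Claude

*Autonomous unpublished manuscript*

**Keywords:** Risk management; Optimal insurance; Distributional uncertainty; Wasserstein distance; Stop-loss order; No-sabotage condition

## Abstract

Arrow's theorem replaces any insurance contract by a deductible with the same premium, without harming any risk-averse policyholder. This paper gives a counterpart for a decision maker (DM) who guards against all distributions near a benchmark with finite mean. We assume that the premium is the loaded expected indemnity under the benchmark, that preferences respect the stop-loss order, and that indemnities are lower semicontinuous. Under every $L^p$ distance between distribution functions, $1\le p<\infty$, we explicitly transform each indemnity into a convex one with slope at most one. The new contract has the same premium and is at least as good for all DMs and all radii at once. Within a class of integral divergences, we find the necessary and sufficient condition for such a replacement to exist. For Wasserstein distances of order $p>1$, the condition is that the benchmark has an increasing failure rate. When the condition fails, the customary no-sabotage restriction is strictly costly to some DM. For the $L^1$ distance and a benchmark with full support, these convex contracts are exactly the undominated ones.

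## 1. Introduction

The theory of insurance design rests on a result that needs almost no information about the buyer. If the premium depends only on the expected indemnity, then a deductible is optimal (Arrow, 1974). Gollier and Schlesinger (1996) explain this by showing that the deductible improves every other contract of the same price in the stop-loss order. An insurer can therefore offer deductibles alone, without knowing the risk attitude of the decision maker (DM). The contracts may also be compared without any restriction on their shape, because the no-sabotage condition of Huberman et al. (1983) and Carlier and Dana (2003) holds automatically at the optimum.

This argument requires both parties to agree on the loss distribution. Ghossoub (2017) and Chi (2019) study a DM with a different but known belief, and Gollier (2014) and Chi et al. (2022) study smooth ambiguity aversion. Another line of work lets the DM consider the worst distribution in a ball around a benchmark. Birghila et al. (2023) describe the optimal contract of a maxmin expected utility maximizer in terms of an unknown worst-case prior, and treat the Wasserstein ball numerically. For concave distortions and no-sabotage contracts, Boonen and Jiang (2024) derive the worst-case distribution in $L^1$ and $L^2$ balls. Boonen and Jiang (2025) and Jiang et al. (2026) treat Wasserstein and Bregman–Wasserstein balls.

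These last four papers are the closest to ours. Each fixes a preference model and a radius, and relies on a minimax theorem. They leave open the question that Arrow's theorem answers in the classical model: which contracts suffice for all risk-averse DMs? We answer it as follows, for premiums based on the expected indemnity under the benchmark.

- Under any $L^p$ distance, every lower semicontinuous indemnity is dominated by a *convex contract*, that is, a convex indemnity with slope in $[0,1]$. The improvement is explicit and depends on neither the preferences nor the radius (Theorem 3.1 and Corollary 4.1).
- For a class of integral divergences, one monotonicity condition is necessary and sufficient for this conclusion. The same condition decides whether the no-sabotage restriction is always costless (Theorem 3.2).
- For Wasserstein distances of order $p>1$, the condition holds exactly when the benchmark has an increasing failure rate (Theorem 4.1).
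- For the $L^1$ distance and a benchmark with full support, no convex contract is dominated by another contract (Theorem 5.1).

Convex contracts are mixtures of deductibles, so the DM's marginal share falls as the loss grows. Convexity has been imposed as an assumption in reinsurance, for example by Cai et al. (2008). Here it is a consequence of robustness. Deductibles alone do not suffice, and Example 4.1 corrects a statement of Boonen and Jiang (2024) on this point.

The main proof uses no minimax theorem. We iron the contract, and then iron each adverse distribution so that it hurts the original contract at least as much while lying no further from the benchmark. Ironing goes back to Myerson (1981) and Toikka (2011), and Bernard et al. (2024) use isotonic projections to find worst-case distributions. Our truncation step uses the crossing argument of Ohlin (1969), and our last step is a local form of the hazard rate comparison of Chi (2019). To our knowledge, the joint construction and the resulting characterizations are new.

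Section 2 introduces the model, and Section 3 states the main results. Section 4 applies them to common distances. Section 5 treats the $L^1$ distance, Section 6 covers several lines of loss, and Section 7 concludes. The proofs are in the appendix.

## 2. Preliminaries and problem formulation

### 2.1. Distances from the benchmark

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $(x)_+=x\vee0$. The words "increasing" and "decreasing" are used in the weak sense.

The loss $X\ge0$ has a benchmark distribution $\mathbb Q$ with finite positive mean. Let $M\in(0,\infty]$ be the right endpoint of its support, and let $\mathcal P$ be the set of distributions on $[0,M]$. If $M=\infty$, losses and contracts live on $[0,\infty)$. For $P\in\mathcal P$, put
$$S^P(x)=P(X>x),\qquad q^P(u)=\inf\{x\ge0:S^P(x)\le u\},\quad u\in(0,1].$$
We abbreviate $S=S^{\mathbb Q}$, $q=q^{\mathbb Q}$ and $F=1-S$.

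**Definition 2.1.** Let $k:[0,M)\times(0,1]\to\mathbb R$ be increasing in each argument and right-continuous in the first. Suppose that $k(x,u)\ge0$ for $u>S(x)$ and $k(x,u)\le0$ for $u<S(x)$. The associated *divergence* is
$$D(P)=\int_0^M K(x,S^P(x))\,dx,\qquad K(x,u)=\int_{S(x)}^u k(x,v)\,dv .$$

Thus $k(x,u)$ is the marginal cost of raising the tail probability at $x$ when it stands at $u$. The function $K(x,\cdot)$ is convex and non-negative, and it vanishes at $S(x)$. The definition covers three standard cases.

- **$L^p$ distance, $1\le p<\infty$.** Let $k(x,u)$ be the right derivative of $|\cdot|^p$ at $u-S(x)$. Then $D(P)=\int_0^M|S^P-S|^p\,dx$. For $p=1$, this is the first-order Wasserstein distance.
- **Wasserstein distance, $1<p<\infty$.** Let $k(x,u)=p|x-q(u)|^{p-1}\operatorname{sgn}(x-q(u))$. Then $D(P)=\int_0^1|q^P-q|^p\,du=W_p(P,\mathbb Q)^p$.
- **Bregman–Wasserstein divergence.** For a strictly convex $\varphi\in C^1$, let $k(x,u)=\varphi'(x)-\varphi'(q(u))$. Then $D(P)=\int_0^1\{\varphi(q^P)-\varphi(q)-\varphi'(q)(q^P-q)\}\,du$.

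The last two identities follow from Fubini's theorem, since $x<q^P(u)$ if and only if $u<S^P(x)$. Related representations appear in Boonen and Jiang (2025) and Jiang et al. (2026).

### 2.2. Problem formulation

A contract is an indemnity function $I$, with retention $R_I(x)=x-I(x)$ and premium $\pi(I)=(1+\theta)\mathbb E^{\mathbb Q}[I(X)]$, where $\theta\ge0$. We use three nested classes:
$$\begin{aligned}
\mathcal I_0&=\{I:\ I\text{ is lower semicontinuous and }0\le I(x)\le x\},\\
\mathcal I&=\{I\in\mathcal I_0:\ I\text{ and }R_I\text{ are increasing}\},\\
\mathcal I_1&=\{I\in\mathcal I:\ I\text{ is convex}\}.
\end{aligned}$$
The class $\mathcal I$ consists of the no-sabotage contracts, and $\mathcal I_1$ of the convex contracts. Members of $\mathcal I_0$ may jump and need not be monotone.

The DM evaluates a loss $Z$ under $P$ by a number $\rho^P(Z)\in(-\infty,\infty]$. Our only assumption is that $\rho$ respects the stop-loss order:
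$$\mathbb E^P[(Z-z)_+]\le\mathbb E^{P'}[(Z'-z)_+]\ \text{ for all }z\in\mathbb R\quad\Longrightarrow\quad\rho^P(Z)\le\rho^{P'}(Z').$$
This covers concave distortions, concave expected utility, and rank-dependent utility with concave utility and distortion. The attitude to ambiguity is described by an increasing penalty $\alpha:[0,\infty]\to[0,\infty]$ with $\alpha(0)=0$.

**Problem 1.** Minimize over $I\in\mathcal I_0$
$$V(I)=\sup_{P\in\mathcal P:\ \alpha(D(P))<\infty}\left\{\rho^P\big(R_I(X)+\pi(I)\big)-\alpha(D(P))\right\}.$$

Taking $\alpha=0$ on $[0,\epsilon]$ and $\alpha=\infty$ elsewhere gives the worst case over the ball $\{D\le\epsilon\}$.

**Definition 2.2.** A contract $J$ *dominates* $I$ if $\pi(J)=\pi(I)$ and, for every $P\in\mathcal P$, there is a $\hat P\in\mathcal P$ such that
$$D(\hat P)\le D(P)\quad\text{and}\quad\mathbb E^P[(R_J(X)-z)_+]\le\mathbb E^{\hat P}[(R_I(X)-z)_+]\ \text{ for all }z\in\mathbb R .$$

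Dominance is transitive. It implies that $V(J)\le V(I)$ for every $\rho$, $\alpha$ and $\theta$.

## 3. The structure of efficient indemnity functions

### 3.1. A preference-free improvement

Let $m:(0,M)\to(0,\infty)$ be monotone. The case $m\equiv1$ is the central one, and other weights give further information.

**Condition $(C_m)$.** Whenever $0<x<y<M$, $u,v\in(0,1)$ and $1<v/S(y)<u/S(x)$,
$$\frac{k(y,v)}{m(y)}\le\frac{k(x,u)}{m(x)}.$$

For continuous $k$, condition $(C_1)$ says that $x\mapsto k(x,cS(x))$ is decreasing on $\{cS<1\}$ for each $c>1$. In words, a proportional increase of the tail probability is no more costly at the margin when it occurs further in the tail. Define
$$\mathcal I_m=\big\{I\in\mathcal I:\ R_I'(x)=1\wedge\lambda(x)m(x)\text{ a.e. for some decreasing }\lambda:(0,M)\to[0,\infty]\big\}.$$
For $m\equiv1$, this is the class $\mathcal I_1$. If $m$ is decreasing, then $\mathcal I_m\subseteq\mathcal I_1$.

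Given $I\in\mathcal I_0$ with retention $R$, we first put
$$R^\uparrow(x)=\max_{y\le x}R(y),\qquad R_1=R^\uparrow\wedge d,\tag{3.1}$$
where $d\in[0,\infty]$ is the largest value with $\mathbb E^{\mathbb Q}[R_1(X)]=\mathbb E^{\mathbb Q}[R(X)]$. If $R$ is increasing, then $R_1=R$. Next, for $\lambda\in[0,\infty]$ and $x$ in the compact interval $[0,M]$, which includes $\infty$ if $M=\infty$, let
$$A(x)=\mathbb E^{\mathbb Q}[R_1(X\wedge x)],\qquad T_\lambda(x)=\int_0^x(1\wedge\lambda m(t))S(t)\,dt,$$
$$A^\sharp(x)=\min_{\lambda\in[0,\infty]}\ \max_{y\in[0,M]}\{A(y)+T_\lambda(x)-T_\lambda(y)\}.\tag{3.2}$$
For $m\equiv1$, $A^\sharp$ is the least concave majorant of $A$, viewed as a function of $\mathbb E^{\mathbb Q}[X\wedge x]$.

**Theorem 3.1.** *Let $(C_m)$ hold. Suppose that either $m$ is decreasing and $I\in\mathcal I_0$, or $m$ is increasing and $I\in\mathcal I$. Then $A^\sharp$ is absolutely continuous, and*
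$$I^\sharp(x)=x-\int_0^x\frac{(A^\sharp)'(t)}{S(t)}\,dt$$
*belongs to $\mathcal I_m$ and dominates $I$.*

**Remark 3.1.** For a given $m$, neither $I^\sharp$ nor the distribution $\hat P$ built in the proof depends on $k$. The improvement therefore also holds for intersections of balls whose divergences all satisfy $(C_m)$. If the DM considers losses above $M$ possible, one extends the retention of $I^\sharp$ as a constant beyond $M$. Replacing $X$ by $X\wedge M$ then leaves this retention unchanged and increases none of the three divergences in Section 2.1.

### 3.2. Necessity of the condition

The converse needs only a risk-neutral DM, for whom $\rho^P=\mathbb E^P$. Fix $c=1+\theta>1$ and $\tau>0$. Write $k(t,w-)$ for the left limit in the second argument, and define
$$\sigma(t)=\sup\{w\in(0,1]:k(t,w)\le\tau\},\qquad S^*=cS\wedge\sigma,$$
$$r^*(t)=\begin{cases}1,&\sigma(t)<cS(t),\\ k(t,cS(t)-)/\tau,&\sigma(t)\ge cS(t).\end{cases}$$
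The function $S^*$ is decreasing, and $S\le S^*\le1\wedge cS$. It thus agrees a.e. with the survival function of some $P^*\in\mathcal P$. For the $L^2$ distance, this is the worst-case distribution of Boonen and Jiang (2024) with a linear distortion.

**Proposition 3.1.** *The number $\epsilon=D(P^*)$ is finite. For a risk-neutral DM with the ball $\{D\le\epsilon\}$, the contract with marginal retention $r^*$ minimizes $V$ over $\mathcal I$. The minimum is $\int_0^MS^*(t)\,dt$.*

**Theorem 3.2.** *For a divergence as in Definition 2.1, the following are equivalent.*

*(i) Condition $(C_1)$ holds.*

*(ii) Every contract in $\mathcal I_0$ is dominated by a contract in $\mathcal I_1$.*

*(iii) $\inf_{\mathcal I_0}V=\inf_{\mathcal I_1}V$ for every $\rho$, $\alpha$ and $\theta$.*

*(iv) $\inf_{\mathcal I_0}V=\inf_{\mathcal I}V$ for a risk-neutral DM, every ball and every $\theta>0$.*

Hence there are only two possibilities. Either convex contracts suffice for every DM, or some risk-neutral DM strictly prefers a contract outside $\mathcal I$ to all no-sabotage contracts. In the second case, the proof exhibits such a contract, whose indemnity strictly decreases on an interval.

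## 4. Some concrete examples

### 4.1. The $L^p$ distances

For $u>S(x)$, we have $k(x,u)/S(x)^{p-1}=p\,(u/S(x)-1)^{p-1}$. So $(C_m)$ holds with the decreasing weight $m=S^{p-1}$, whatever the benchmark.

**Corollary 4.1.** *Under the $L^p$ distance with $1\le p<\infty$, every contract in $\mathcal I_0$ is dominated by a convex contract whose marginal retention is $1\wedge\lambda(x)S(x)^{p-1}$, with $\lambda$ decreasing.*

Beyond the deductible, the DM's marginal share therefore decays at least as fast as $S^{p-1}$. The following example attains this rate.

**Example 4.1.** Let $\mathbb Q$ be uniform on $[0,1]$, let $p=2$ and $\theta=1$, and let the DM be risk-neutral. Fix $\delta\in(0,1/2)$ and take $\tau=2\delta$ in Proposition 3.1. Then
$$S^*(x)=1-x+\min\{x,1-x,\delta\},\qquad\epsilon=\delta^2-\tfrac43\delta^3,\qquad I^*(x)=\frac{(x-1+\delta)_+^2}{2\delta}.$$
By Corollary 4.1, $I^*$ is optimal in $\mathcal I_0$.

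No stop-loss function is optimal. Suppose that $(x-d)_+$ were, with $d\in[0,1]$. Its cost under $P^*$ is $\int_0^dS^*+\int_d^12S$, which is at least the optimal value $\int_0^1S^*$. Equality must hold, so $d\ge1-\delta$, and $P^*$ must maximize $\int_0^dS^P$ over the ball. We show that it does not.

- If $d<1$, lowering $S^*$ to $S$ on $[d,1)$ keeps this integral and frees part of the budget. Mixing with a small point mass at $1$ then increases the integral.
- If $d=1$, choose $\delta'$ such that $1\wedge(S+\delta')$ exhausts the budget. This function is the unique maximizer, because it uniquely maximizes $w-(w-S)^2/(2\delta')$ over $w\in[0,1]$ at each point. It differs from $S^*$.

This example satisfies Assumption 1 of Boonen and Jiang (2024). The stop-loss functions described after their Theorem 4.1 are best responses to the worst-case distribution, but here they do not solve the minimax problem.

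### 4.2. Wasserstein distances

A distribution has an *increasing failure rate* (IFR) if its survival function is log-concave on $\mathbb R$.

**Theorem 4.1.** *Let $1<p<\infty$.*

*(i) The Wasserstein distance of order $p$ satisfies $(C_1)$ if and only if $\mathbb Q$ is IFR.*

*(ii) The Bregman–Wasserstein divergence satisfies $(C_1)$ if and only if $\varphi'(X)$ is IFR under $\mathbb Q$.*

*(iii) If $t\mapsto\log S(e^t)$ is concave on $(-\infty,\log M)$, then the Wasserstein distance of order $p$ satisfies $(C_m)$ with $m(x)=x^{p-1}$.*

By (i), convex contracts suffice for uniform benchmarks, and for gamma and Weibull benchmarks with shape at least one. They do not suffice for Pareto or lognormal benchmarks, or for any benchmark with an atom below $M$. This includes every non-degenerate empirical distribution. In these cases the no-sabotage restriction is strictly costly to some DM, which never happens under an $L^p$ distance.

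Part (iii) covers Pareto and lognormal benchmarks. It shows that every no-sabotage contract is then dominated by one for which $R_I'(x)/x^{p-1}$ is decreasing.

### 4.3. A policy limit

Let $(C_1)$ hold, and let $I(x)=(x-d_1)_+\wedge(d_2-d_1)$ with $0\le d_1<d_2<M$. As a function of $\mathbb E^{\mathbb Q}[X\wedge x]$, $A$ has successive slopes $1$, $0$ and $1$. Its concave majorant replaces the last two pieces by a chord, so
$$I^\sharp(x)=\frac{\mathbb E^{\mathbb Q}[I(X)]}{\mathbb E^{\mathbb Q}[(X-d_1)_+]}\,(x-d_1)_+ .$$
Every DM weakly prefers coinsurance to a policy limit with the same deductible and price.

## 5. Under the $L^1$ distance

For the $L^1$ distance, the class of convex contracts cannot be reduced.

**Theorem 5.1.** *Let $D$ be the $L^1$ distance, and let $\mathbb Q$ have support $[0,M]$.*

*(i) For each $I\in\mathcal I_1$, there is a penalty $\alpha$ with the following property. For a risk-neutral DM, $I$ minimizes $V$ among the contracts in $\mathcal I_0$ with premium $\pi(I)$, and it is the only minimizer in $\mathcal I_1$.*

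*(ii) A contract in $\mathcal I_0$ is dominated by no other contract in $\mathcal I_0$ if and only if it belongs to $\mathcal I_1$.*

Convex contracts thus play the role under first-order Wasserstein ambiguity that deductibles play in Arrow's model.

## 6. Several lines of loss

Without ambiguity, several losses are best insured through their sum (Raviv, 1979; Gollier and Schlesinger, 1996). This remains true under Wasserstein ambiguity when the benchmark has independent log-concave components.

Let $X=(X_1,\dots,X_n)$ take values in $\prod_i[0,M_i]$, and let $N=X_1+\dots+X_n$. A contract is now a lower semicontinuous function with $0\le I(x)\le\sum_ix_i$. Let $D(P)=W_p(P,\mathbb Q)^p$, where $1\le p<\infty$ and the ground distance is $\sum_i|x_i-y_i|$. Definition 2.2 carries over with $R_I(X)=N-I(X)$. The alternative distributions may have any dependence structure.

**Theorem 6.1.** *Suppose that, under $\mathbb Q$, the $X_i$ are independent and have log-concave densities with supports $[0,M_i]$. Then every contract is dominated by a contract $J(N)$ with $J\in\mathcal I_1$.*

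## 7. Concluding remarks and future research

This paper identifies when convex contracts suffice for all risk-averse DMs in robust insurance design. They always do under $L^p$ distances, and they do under higher-order Wasserstein distances exactly for IFR benchmarks. Within our class of divergences, the same criterion determines whether the no-sabotage restriction is always costless.

Three questions remain. We have determined the undominated contracts exactly only for the $L^1$ distance. We have not found the smallest sufficient class when $(C_1)$ fails. Finally, our proof uses both the stop-loss order and expected-value pricing, so it does not cover Value-at-Risk or variance-based premiums.

## Appendix A. Proofs

### Proof of Theorem 3.1

Let $R=R_I$ and $R^\sharp=R_{I^\sharp}$. Step 1 shows that the contract with retention $R_1$ dominates $I$. Steps 2–4 show that $I^\sharp$ dominates that contract.

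In both comparisons the dominating retention is increasing. We may therefore assume that $S^P\ge S$. Indeed, replacing $S^P$ by $S^P\vee S$ does not increase $D$, and it makes the retained loss stochastically larger.

**Step 1. Making the retention increasing.** Since $R$ is upper semicontinuous, the maximum in (3.1) is attained. The function $R^\uparrow$ is increasing and right-continuous, and $R(x)\le R^\uparrow(x)\le x$. The level $d$ exists by the intermediate value theorem.

Fix $z\in\mathbb R$ and put $\ell(t)=(t-z)_+$. We first note that
$$\mathbb E^{\mathbb Q}[\ell(R_1(X))]\le\mathbb E^{\mathbb Q}[\ell(R(X))]<\infty.\tag{A.1}$$
For $z\ge d$, the left side is zero. For $z<d$, we have $R_1\wedge z\ge R\wedge z$, and the two retentions have the same mean.

Let $U$ be uniform on $(0,1)$, and put $X_0=q(U)\le Y=q^P(U)$. If $R^\uparrow(Y)=R^\uparrow(X_0)$, set $\hat Y=X_0$. Otherwise set $\hat Y=\min\{y:R(y)=R^\uparrow(Y)\}$. This minimum is an increasing function of $Y$, so $\hat Y$ is measurable. In both cases $X_0\le\hat Y\le Y$. The law $\hat P$ of $\hat Y$ thus satisfies $S\le S^{\hat P}\le S^P$, which gives $D(\hat P)\le D(P)$. Moreover,
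$$\ell(R_1(Y))-\ell(R_1(X_0))\le\ell(R^\uparrow(Y))-\ell(R^\uparrow(X_0))\le\ell(R(\hat Y))-\ell(R(X_0)).$$
The first inequality holds because $\ell(t)-\ell(t\wedge d)$ is increasing in $t$. In the second, either both sides vanish, or $R(\hat Y)=R^\uparrow(Y)$ and $R(X_0)\le R^\uparrow(X_0)$. Taking expectations and adding (A.1) proves the dominance.

**Step 2. Ironing the contract.** The function $A$ is increasing and right-continuous, and hence upper semicontinuous. Also $A(0)=0$ and $A\le T_\infty$. The map $(\lambda,x)\mapsto T_\lambda(x)$ is continuous on the compact set $[0,\infty]\times[0,M]$. Therefore $\gamma(\lambda)=\max_y\{A(y)-T_\lambda(y)\}$ is continuous, and so is
$$A^\sharp=\min_\lambda\{T_\lambda+\gamma(\lambda)\}.\tag{A.2}$$
Put $H=A^\sharp-A$. Taking $y=x$ in (3.2) gives $H\ge0$. Since $\gamma(\infty)=0$ and $\gamma(0)=A(M)$, we also have $H(0)=H(M)=0$.

For $\lambda<\lambda'$, the difference $T_{\lambda'}-T_\lambda$ is increasing in $x$. Hence the smallest minimizer $\lambda(x)$ in (A.2) is decreasing. As a minimum of 1-Lipschitz functions, $A^\sharp$ is 1-Lipschitz. The function $T_{\lambda(x)}+\gamma(\lambda(x))$ touches $A^\sharp$ from above at $x$. At every point where $A^\sharp$ is differentiable and $m$ and $S$ are continuous, it follows that
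$$(A^\sharp)'(x)=r(x)S(x),\qquad r(x)=1\wedge\lambda(x)m(x).$$
Thus $I^\sharp\in\mathcal I_m$ and $\mathbb E^{\mathbb Q}[R^\sharp(X)]=A^\sharp(M)=A(M)$. In particular, the premium is unchanged.

Since $H$ is lower semicontinuous, $\{H>0\}$ is a countable union of disjoint open intervals. We call them *pools*, and note that $H$ vanishes at their endpoints. We claim that, after changing $r$ on a null set,
$$r>0\ \text{ and }\ m/r\text{ is decreasing on each pool.}\tag{A.3}$$

Fix a point $x$ in a pool $(a,b)$. Let $\gamma_-(\lambda)$ and $\gamma_+(\lambda)$ be the maxima of $A-T_\lambda$ over $[0,x]$ and $[x,M]$. Both are continuous, and
$$\gamma_-(0)=A(x)\le A(M)=\gamma_+(0),\qquad\gamma_-(\infty)=0\ge\gamma_+(\infty).$$
So they agree at some $\lambda_0$, and $A-T_{\lambda_0}$ has global maximizers $y_-\le x\le y_+$. At these two points,
$$A\le A^\sharp\le T_{\lambda_0}+\gamma(\lambda_0)=A.$$
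Hence $H(y_\pm)=0$, which forces $y_-\le a<b\le y_+$, and $\lambda_0$ is a minimizer in (A.2) at both points. For any $\lambda$, the function $T_\lambda+\gamma(\lambda)-T_{\lambda_0}-\gamma(\lambda_0)$ is monotone and non-negative at $y_\pm$. It is therefore non-negative on $[a,b]$. Thus $A^\sharp=T_{\lambda_0}+\gamma(\lambda_0)$ on $[a,b]$, and we may take $r=1\wedge\lambda_0m$ on the pool.

We have $\lambda_0>0$, since otherwise $H$ would decrease from $H(a)=0$. Consequently $r>0$ and $m/r=m\vee(1/\lambda_0)$, which proves (A.3) when $m$ is decreasing.

Now let $m$ be increasing and $I\in\mathcal I$. If $\lambda_0m(t)\ge1$ at some $t\in(a,b)$, then $r=1\ge R'$ a.e. on $(t,b)$. This gives $H(b)\ge H(t)>0$, a contradiction. Hence $m/r=1/\lambda_0$ on the pool, and (A.3) holds again.

**Step 3. Ironing the distribution.** Given $P$ with $S^P\ge S$, we construct $\hat P$, with survival function $\hat S\ge S$, such that:

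(a) $\hat S/S$ is increasing on each pool;

(b) $\mathbb E^P[(R^\sharp(X)-z)_+]\le\mathbb E^{\hat P}[(R^\sharp(X)-z)_+]$ for all $z$;

(c) $D(\hat P)\le D(P)$.

On a pool $(a,b)$, let $B(x)=\int_a^xrS^P\,dt$. Regard $B$ as a function of the continuous, strictly increasing variable $A^\sharp(x)$, and let $\hat B$ be its greatest convex minorant. We call the components of $\{\hat B<B\}$ *blocks*. On a block $(a',b')$, the function $\hat B$ is affine with a finite slope $c$, and it agrees with $B$ at both endpoints.

This description also covers the case $b=\infty$ and $B(b)=\infty$. Sufficiently steep affine minorants then show that $\hat B$ tends to infinity at $b$, so no block reaches $b$.

On each block, we have
$$\int_{a'}^xr\,(S^P-cS)\,dt\ge0\quad\text{for }x\in[a',b'],\text{ with equality at }x=b'.\tag{A.4}$$
Since $S^P\ge S$, this gives $c\ge1$. In fact $c>1$, as otherwise $S^P=S$ a.e. on the block and $B=\hat B$ there. Examining (A.4) near the two endpoints gives
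$$S^P(b'-)\le cS(b'-)\le cS(a')\le S^P(a').\tag{A.5}$$

Define $\hat S=cS$ on $[a',b')$ for every block of every pool, and $\hat S=S^P$ elsewhere. By (A.5), $\hat S$ is decreasing and lies between $S$ and $1$. If $M=\infty$, it tends to zero: either it equals $cS$ on an unbounded block, or it is at most $S^P$ at arbitrarily large points. Its right-continuous version, still denoted by $\hat S$, defines $\hat P\in\mathcal P$.

On a pool, $\hat B(x)=\int_a^xr\hat S\,dt$. So $\hat S/S$ is a.e. the derivative of a convex function of $A^\sharp(x)$, and (a) follows by right-continuity.

By (A.4), $\int_x^Mr\hat S\,dt\ge\int_x^MrS^P\,dt$ for every $x$. These two integrals are the expectations in (b) with $z=R^\sharp(x)$. Negative values of $z$ follow from $z=0$, and both sides vanish for $z\ge\sup R^\sharp$. This proves (b).

For (c), fix a block and put $\kappa(x)=k(x,cS(x)-)$. This is a non-negative subgradient of $K(x,\cdot)$ at $cS(x)$. For $x<y$ in the block, apply $(C_m)$ with $u=c'S(x)$ and $v=c''S(y)$, where $1<c''<c'<c$. Letting $c'\uparrow c$ and then $c''\uparrow c$ shows that $\kappa/m$ is decreasing. By (A.3), so is $\kappa/r$.

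Each set $\{\kappa/r>s\}$ is therefore an initial segment of the block. Applying (A.4) to it and integrating over $s>0$ gives
$$\int_{a'}^{b'}\kappa S^P\,dx\ge\int_{a'}^{b'}\kappa\,cS\,dx .$$
Both integrals are finite. Indeed, $\kappa\le k(\cdot,1)$ is bounded near $a'$, $\kappa/r$ is bounded near $b'$, and $rS^P$ is integrable on the block. By convexity,
$$\int_{a'}^{b'}K(x,S^P)\,dx\ge\int_{a'}^{b'}\big\{K(x,cS)+\kappa\,(S^P-cS)\big\}\,dx\ge\int_{a'}^{b'}K(x,\hat S)\,dx .$$
Summing over the blocks proves (c).

**Step 4. Comparing the contracts under $\hat P$.** Fix $z$, and let $E=\{x:R^\sharp(x)>z\}$, which is a final segment of $[0,M]$. Wherever the denominator is positive, define
$$W(x)=\frac{\hat P(E\cap[x,M])}{\mathbb Q([x,M])}=\left(1\wedge\frac{\hat P(E)}{\hat S(x-)}\right)\frac{\hat S(x-)}{S(x-)}.$$
The denominator can vanish only at $x=M$. In that case $M$ carries no mass under the Stieltjes measures $dA$ and $dA^\sharp$, and we omit this point. By (a), $W$ is increasing on $(a,b]$ for every pool $(a,b)$.

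We have $dA(x)=\mathbb Q([x,M])\,dR_1(x)$, and likewise for $A^\sharp$ and $R^\sharp$. Fubini's theorem gives
$$\int_ER^\sharp\,d\hat P=\int W\,dA^\sharp,\qquad\int_ER_1\,d\hat P\ge\int W\,dA .\tag{A.6}$$

The function $H$ vanishes outside the pools. Hence, for every $x$,
$$H(x)=\sum_{\text{pools }(a,b)}dH\big((a,b]\cap(0,x]\big).$$
So $dA^\sharp$ and $dA$ coincide outside the union of the intervals $(a,b]$. On such an interval, the $dH$-measure of a final segment $(x,b]$ or $[x,b]$ is $-H(x)\le0$ or $-H(x-)\le0$. Each set $\{W>s\}\cap(a,b]$ is a final segment. Integrating over $s>0$ and summing over the pools gives $\int W\,dA^\sharp\le\int W\,dA$. By (A.6),
$$\mathbb E^{\hat P}[(R^\sharp(X)-z)_+]=\int_E(R^\sharp-z)\,d\hat P\le\int_E(R_1-z)\,d\hat P\le\mathbb E^{\hat P}[(R_1(X)-z)_+].$$
Together with (b) and (c), this proves the dominance. □

### Proof of Proposition 3.1

Since $k(t,w)\le\tau$ for $w<\sigma(t)$, we have $0\le r^*\le1$ and $\epsilon\le\tau\int_0^M(S^*-S)\,dt<\infty$. For $s\ge0$, put
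$$\Phi_t(s)=(1-s)cS(t)+\max_{w\in[0,1]}\{sw-K(t,w)/\tau\}.$$
Consider a contract in $\mathcal I_0$ whose retention is $\int_0^xr\,dt$, with $r$ bounded and non-negative. Whenever $D(P)\le\epsilon$,
$$\mathbb E^P[R_I(X)]+\pi(I)=\int_0^M\{rS^P+(1-r)cS\}\,dt\le\frac\epsilon\tau+\int_0^M\Phi_t(r(t))\,dt .\tag{A.7}$$

For $s=r^*(t)$, the maximum in $\Phi_t$ is attained at $S^*(t)$. If $\sigma(t)<cS(t)$, this follows from the definition of $\sigma$. Otherwise $\tau r^*(t)$ is a subgradient of $K(t,\cdot)$ at $cS(t)=S^*(t)$. Since $(1-r^*)(cS-S^*)=0$, the right side of (A.7) equals $\int_0^MS^*$ for $r=r^*$.

Conversely, a contract in $\mathcal I$ has $0\le r\le1$. Its cost under $P^*$ is at least $\int_0^MS^*$, because $cS\ge S^*$. □

### Proof of Theorem 3.2

Theorem 3.1 gives (i) ⇒ (ii). The implications (ii) ⇒ (iii) ⇒ (iv) are immediate.

Suppose that (i) fails. Then there are $x<y$ and $u,v$ as in $(C_1)$ with $k(y,v)>k(x,u)\ge0$. Choose $c$ and $\tau$ such that
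$$\frac v{S(y)}<c<\frac u{S(x)},\qquad k(x,u)<\tau<k(y,v),$$
and consider the DM of Proposition 3.1.

For $t$ slightly larger than $x$, we have $cS(t)<u$ and $k(t,u)<\tau$. Hence $\sigma(t)\ge u>cS(t)$ and $r^*(t)<1$. It follows that $\Delta=\int_0^y(1-r^*)\,dt>0$.

By right-continuity, there is an $h>0$ such that $y+h<M$ and $cS>v$ on $[y,y+h]$. Choose $\eta>0$ with $\eta h\le\Delta$ and $(1+\eta)\tau<k(y,v)$. For $t\in[y,y+h]$ and $w\ge v$, we have $k(t,w)>(1+\eta)\tau$. Thus $r^*(t)=1$, and the maximum in $\Phi_t(1+\eta)$ is attained in $[0,v]$. Therefore
$$\Phi_t(1+\eta)\le\Phi_t(1)-\eta\,(cS(t)-v)<\Phi_t(1).$$

Let $r=r^*+\eta\mathbb 1_{[y,y+h]}$. Since $\eta h\le\Delta$, its integral is a retention that never exceeds the loss, so it defines a contract in $\mathcal I_0$. By (A.7), this contract has $V<\int_0^MS^*=\min_{\mathcal I}V$. Hence (iv) fails. □

### Proof of Theorem 4.1

(i) For $x,y,u,v$ as in $(C_1)$, we have $q(u)\le x$ and $q(v)\le y$. The condition thus reads
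$$y-q(v)\le x-q(u).\tag{A.8}$$

Suppose that $S$ is log-concave on $\mathbb R$. Then it is continuous on $(-\infty,M)$, so $S(q(u))=u$. Put $z=y-x+q(u)$. Log-concavity gives
$$\frac{S(z)}{S(y)}\ge\frac{S(q(u))}{S(x)}=\frac u{S(x)}>\frac v{S(y)}.\tag{A.9}$$
Hence $S(z)>v$ and $q(v)>z$, which yields (A.8).

Conversely, suppose that $S(y-h)/S(y)<S(x-h)/S(x)$ for some $h>0$ and $0<x<y<M$. Choose $u$ and $v$ with
$$\frac{S(y-h)}{S(y)}<\frac v{S(y)}<\frac u{S(x)}<\frac{S(x-h)}{S(x)}.$$
These values are admissible in $(C_1)$. They satisfy $q(v)\le y-h$ and $q(u)>x-h$, which violates (A.8).

Thus $(C_1)$ implies that $S(x-h)/S(x)$ is increasing on $(0,M)$ for every $h>0$. This ratio is right-continuous, is at least one, and equals one for $x<0$. It is therefore increasing on $(-\infty,M)$. So $\log S$ is midpoint concave there, and being monotone, it is concave.

(ii) The condition reads $\varphi'(y)-\varphi'(q(v))\le\varphi'(x)-\varphi'(q(u))$. Since $\varphi'$ is continuous and strictly increasing, this is (A.8) for the loss $\varphi'(X)-\varphi'(0)$. The argument in (i) applies.

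(iii) The condition reads $q(v)/y\ge q(u)/x$, which is trivial if $q(u)=0$. Otherwise $S(q(u))=u$, because $S$ is continuous on $(0,M)$. Concavity of $\log S(e^t)$ gives (A.9) with $z=yq(u)/x$. Hence $q(v)>z$. □

### Proof of Theorem 5.1

(i) Let $R=R_I$, with decreasing derivative $r$. Define $\alpha(\infty)=\infty$ and
$$\alpha(\epsilon)=\sup_{D(P)\le\epsilon}\mathbb E^P[R(X)]-\mathbb E^{\mathbb Q}[R(X)]\le\epsilon .$$
Then $V(I)=\mathbb E^{\mathbb Q}[R(X)]+\pi(I)$.

For $t\in(0,M)$, let $P_t$ be the law of $X\vee t$ under $\mathbb Q$, so that $D(P_t)=\epsilon_t:=\int_0^tF$. If $D(P)\le\epsilon_t$, then $(S^P-S)_+$ is bounded by $F$ and has integral at most $\epsilon_t$. Since $r$ is non-negative and decreasing, $\int r(S^P-S)\le\int_0^trF$. Thus $\alpha(\epsilon_t)\le\int_0^trF$.

Suppose that $J\in\mathcal I_1$ has marginal retention $\tilde r$, the same premium as $I$, and $V(J)\le V(I)$. Evaluating the supremum in $V(J)$ at $P_t$ gives $\int_0^t\tilde rF\le\alpha(\epsilon_t)$. Hence
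$$G(t):=\int_0^t(r-\tilde r)F\,dx\ge0 .$$
For $s>0$, we have $S(x)/F(x)>s$ if and only if $x<q(s/(1+s))$. Equality of the premiums and Fubini's theorem give
$$0=\int_0^M(r-\tilde r)S\,dx=\int_0^\infty G\!\left(q\!\left(\frac s{1+s}\right)\right)ds .$$
Because $\mathbb Q$ has full support, $q$ is continuous on $(0,1)$ and its range contains $(0,M)$. Therefore $G\equiv0$, and $J=I$.

So $I$ is the unique minimizer in $\mathcal I_1$ at its premium. By Corollary 4.1, it is also a minimizer in $\mathcal I_0$.

(ii) If $I\notin\mathcal I_1$, then $I^\sharp$ is a different contract that dominates it.

Conversely, let $I\in\mathcal I_1$, and suppose that $J\in\mathcal I_0$ dominates $I$. Then $J^\sharp$ dominates $I$, so $J^\sharp=I$ by (i). Let $R_1$ and $d$ be given by (3.1), applied to $R_J$.

Take $P=\mathbb Q$ in Definition 2.2, which forces $\hat P=\mathbb Q$. The proof of Theorem 3.1 and the assumed dominance show that, under $\mathbb Q$, each of
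$$R_I(X),\quad R_1(X),\quad R_J(X),\quad R_I(X)$$
is below the next in the stop-loss order. They therefore have the same law. In particular $R_J\le d$ a.s., so $R_J\le R_1$ a.s., and equality follows from the equal means. The increasing functions $R_1$ and $R_I$ have the same law, so they also agree a.s.

Thus $R_J=R_I$ a.s., and hence on a dense set. Upper semicontinuity gives $R_J\ge R_I$ everywhere.

Suppose that $R_J(x_0)=R_I(x_0)+3h$ with $h>0$. Obtain $P$ from $\mathbb Q$ by moving the mass $w>0$ of $(x_0-h,x_0+h)$ to $x_0$. Then $D(P)\le wh$, and the mean of $R_J(X)$ rises by at least $2wh$. Since $R_I$ is 1-Lipschitz, its mean rises by at most $wh$ under any $\hat P$ with $D(\hat P)\le wh$. This contradicts Definition 2.2 with $z=0$. Hence $J=I$. □

### Proof of Theorem 6.1

Let $M=\sum_iM_i$, and let $\mathbb Q_s$ be the conditional law of $X$ given $N=s$. Efron (1965) proved that, for independent variables with log-concave densities, $s\mapsto\int f\,d\mathbb Q_s$ is increasing for every bounded measurable $f$ that is increasing in each coordinate.

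By Strassen (1965), this ordering means that, for $s<t$, the laws $\mathbb Q_s$ and $\mathbb Q_t$ have a coupling that is ordered in every coordinate. Under it, the ground distance equals $t-s$. Hence
$$W_p(\mathbb Q_s,\mathbb Q_t)\le|s-t|,\tag{A.10}$$
and the family extends continuously to all finite $s\in[0,M]$.

Put $\bar R(s)=\int R_I\,d\mathbb Q_s\in[0,s]$. This function is upper semicontinuous by (A.10) and the portmanteau theorem, and $\mathbb E^{\mathbb Q}[\bar R(N)]=\mathbb E^{\mathbb Q}[R_I(X)]$.

The law $\mathbb Q_N$ of $N$ has a log-concave density and is therefore IFR (Prékopa, 1973). So $(C_1)$ holds for $\mathbb Q_N$, by Theorem 4.1 if $p>1$ and by Section 4.1 if $p=1$. Theorem 3.1 provides a $J\in\mathcal I_1$ that dominates the one-dimensional contract with retention $\bar R$.

Given $P$, let $P_N$ be the law of $N$ under $P$. Summation is 1-Lipschitz, so $W_p(P_N,\mathbb Q_N)\le W_p(P,\mathbb Q)$. Let $\nu$ be the distribution that the one-dimensional dominance assigns to $P_N$, and put $\hat P=\int\mathbb Q_s\,\nu(ds)$.

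The optimal transport cost $W_p^p$ is jointly convex under mixing (Villani, 2009, Theorem 4.8). Integrating the $p$-th power of (A.10) against an optimal coupling of $\nu$ and $\mathbb Q_N$ therefore gives
$$W_p(\hat P,\mathbb Q)\le W_p(\nu,\mathbb Q_N)\le W_p(P,\mathbb Q).$$
Finally, Jensen's inequality yields, for every $z$,
$$\mathbb E^P[(R_J(N)-z)_+]\le\int(\bar R(s)-z)_+\,\nu(ds)\le\mathbb E^{\hat P}[(R_I(X)-z)_+].\qquad\square$$
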